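# A Short Proof of the Rank Condition for Sparse Representations of Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen and Huo proved that a solution $X$ of the noiseless system $AX=B$ is the unique sparsest one if it has fewer than $[Spark(A)-1+Rank(B)]/2$ nonzero rows. We prove this theorem in a few lines, from the definition of spark and one change of basis. After the change of basis, each column of $X$ is so sparse that the argument for a single measurement vector applies to it. Earlier proofs that we have examined count the atoms shared by two solutions and bound the rank of their difference. Neither step is needed here.**

**Keywords:** Multiple measurement vector, sparse representation, spark, uniqueness.

## I. Introduction

Problems with multiple measurement vectors (MMV) arise when several signals are built from the same few atoms, as in neuromagnetic imaging and sensor array processing [1], [2], [3]. Given a dictionary $A\in\mathbb{R}^{m\times n}$ with $m<n$, and measurements $B\in\mathbb{R}^{m\times L}$, one seeks the solution $X\in\mathbb{R}^{n\times L}$ of

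$$AX=B$$

with the fewest nonzero rows. The columns of $A$ are called *atoms*. The case $L=1$ is that of a single measurement vector (SMV).

In SMV, a solution with fewer than $Spark(A)/2$ nonzero entries is the unique sparsest one [4]. The reason is that its difference from a competitor would be too sparse to be a nonzero null vector of $A$. Chen and Huo [1, Theorem 2.4] showed that in MMV the threshold rises to

$$[Spark(A)-1+Rank(B)]/2 .$$

This is the central result of [1], and the one that improves on SMV.

The threshold has been studied in several fields. For sensor arrays with maximal spark, it goes back to Wax and Ziskind [3]. Davies and Eldar [5] proved that it is sharp in the worst case. They also showed that the condition is unchanged if $Rank(X)$ replaces $Rank(B)$, but they rely on [1] for sufficiency. Yang and Xie [6] adapted the proof in [1] to a continuous dictionary. The shortest earlier proof known to us is in coding theory, and is due to Roth and Vontobel [7, Lemma 1 and Theorem 2].

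The proofs in [1], [6], [7] all estimate the rank of the difference of two solutions, with a correction for the atoms that the solutions share. In the present paper, we show that the SMV argument is enough. If $X$ has $k$ nonzero rows and rank $r$, then in a suitable basis each of its columns has at most $k-r+1$ nonzero entries. This saving of $r-1$ entries accounts for the whole improvement in the threshold.

Section II contains the theorem and its proof. For completeness, Section III proves the two recovery theorems of [1], on $\ell_1$ minimization and on orthogonal matching pursuit (OMP). Section IV compares our proof with earlier ones and credits its ingredients. Section V concludes.

## II. Minimizing the $\ell_0$ Norm

### A. Formulation

Let $\mathcal{R}(X)$ denote the number of nonzero rows of a matrix $X$, and let $\|z\|_0$ denote the number of nonzero entries of a vector $z$. The problem is

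$$\textbf{(P0):}\quad \min\ \mathcal{R}(X),\quad\text{subject to } AX=B .$$

*Definition 2.1 (Spark [4]):* $Spark(A)$ is the size of a smallest linearly dependent set of columns of $A$. Equivalently, it is the least value of $\|z\|_0$ over all $z\neq0$ with $Az=0$.

### B. Uniqueness

Because $Rank(B)\le Rank(X)$ whenever $AX=B$, the following statement contains Theorem 2.4 of [1].

*Theorem 2.2:* If $AX=B$ and

$$\mathcal{R}(X)<[Spark(A)-1+Rank(X)]/2, \tag{2.1}$$

then $X$ is the unique solution to **(P0)**.

**Proof.** Write $k=\mathcal{R}(X)$ and $r=Rank(X)$. Suppose that $AY=B$ and $\mathcal{R}(Y)\le k$. We show that $Y=X$.

Choose $r$ linearly independent rows of $X$, complete them to an invertible $L\times L$ matrix, and let $Q$ be its inverse. In $XQ$, the chosen rows become distinct rows of the identity matrix, and at most $k-r$ other rows are nonzero. Thus each column of $XQ$ has at most $k-r+1$ nonzero entries. Each column of $YQ$ has at most $k$, since zero rows of $Y$ stay zero.

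Every column $z$ of $(X-Y)Q$ therefore satisfies $Az=0$ and, by (2.1),

$$\|z\|_0\le (k-r+1)+k<Spark(A). \tag{2.2}$$

Hence $z=0$. Since $Q$ is invertible, $X=Y$. □

*Remark 2.3:* The role of $Q$ can be seen in a case with $k=3$ and $r=2$. Showing only the nonzero rows, take

$$X=\begin{bmatrix}1&1\\1&2\\1&3\end{bmatrix},\qquad Q=\begin{bmatrix}1&1\\1&2\end{bmatrix}^{-1},\qquad XQ=\begin{bmatrix}1&0\\0&1\\-1&2\end{bmatrix}.$$

Applied to the columns of $X$, the SMV argument requires $Spark(A)>3+3$. Applied to the columns of $XQ$, it requires only $Spark(A)>2+3$, which is (2.1).

## III. Minimizing the $\ell_1$ Norm and Orthogonal Matching Pursuit

The two recovery theorems of [1] do not depend on Section II. We claim no new idea for them. The proofs below are those of [1] and [8], written row by row so that no operator norms are needed.

### A. Formulation

Let $\nu$ be any norm on $\mathbb{R}^L$. Let $a_j$ be the $j$th atom, and let $x_j$ be the $j$th row of $X$, viewed as a vector in $\mathbb{R}^L$. The relaxed problem is

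$$\textbf{(P1):}\quad\min\ \sum_{j=1}^n\nu(x_j),\quad\text{subject to } AX=B .$$

OMP starts with the residual $R=B$. While $R\ne0$, it selects an atom maximizing $\nu(R^Ta_j)$, fits $B$ by least squares on all the selected atoms, and lets $R$ be the new residual.

Suppose that $AX=B$. Let $S$ index the nonzero rows of $X$, and assume that the corresponding submatrix $A_S$ of $A$ has full column rank. Put $A_S^+=(A_S^TA_S)^{-1}A_S^T$ and $c_{ij}=(A_S^+a_j)_i$. The Exact Recovery Condition of Tropp [8] is

$$\sum_{i\in S}|c_{ij}|<1\qquad\text{for all } j\notin S. \tag{3.3}$$

### B. Exact recovery

*Theorem 3.1 ([1, Theorem 3.2]):* If $A_S$ has full column rank and (3.3) holds, then $X$ is the unique solution to **(P1)**.

**Proof.** Let $AY=B$. Multiplying by $A_S^+$ gives $x_i=y_i+\sum_{j\notin S}c_{ij}y_j$ for $i\in S$. If $y_j=0$ for all $j\notin S$, then $Y=X$. Otherwise, by (3.3),

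$$\sum_{i\in S}\nu(x_i)\le\sum_{i\in S}\nu(y_i)+\sum_{j\notin S}\Big(\sum_{i\in S}|c_{ij}|\Big)\nu(y_j)<\sum_{j=1}^n\nu(y_j).\qquad\square$$

*Theorem 3.2 (cf. [1, Theorem 4.5]):* If $A_S$ has full column rank and (3.3) holds, then OMP recovers $X$.

**Proof.** Suppose that all the indices selected so far are in $S$, and that $R\neq0$. The columns of $R$ lie in the range of $A_S$, so $\gamma=\max_{i\in S}\nu(R^Ta_i)$ is positive. The projection of $a_j$ onto that range is $\sum_{i\in S}c_{ij}a_i$. Hence, for $j\notin S$,

$$\nu(R^Ta_j)=\nu\Big(\sum_{i\in S}c_{ij}R^Ta_i\Big)\le\gamma\sum_{i\in S}|c_{ij}|<\gamma .$$

The next index is thus in $S$. It is new, because $R^Ta_i=0$ for every atom already selected. After at most $|S|$ steps the residual vanishes. The fitted coefficients then equal $X$, since $A_S$ has full column rank. □

## IV. Discussion

### A. Comparison with earlier proofs

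The proof in [1] divides the atoms of two solutions into three groups: those used by the first only, by both, and by the second only. It then bounds the rank and the nullity of the resulting block matrix through a chain of inequalities.

Roth and Vontobel [7] prove, in a more compact way, a statement that they attribute to Haslach and Vinck [9]. They work over finite fields, but their argument is also valid over $\mathbb{R}$. In our notation, let $Z=X-Y\ne0$, and let $q$ be the number of atoms shared by $X$ and $Y$. They combine three estimates:

1. $\mathcal{R}(Z)\le\mathcal{R}(X)+\mathcal{R}(Y)-q$.
2. $Rank(Z)\ge Rank(X)-q$.
3. $\mathcal{R}(Z)-Rank(Z)\ge Spark(A)-1$.

The third is a separate lemma, obtained by applying the Singleton bound [10] to the column space of $Z$.

A standard proof of the Singleton bound uses the same change of basis as Section II. Our whole proof is therefore about as long as a proof of the third estimate alone. The saving comes from normalizing $X$ instead of $Z$. The overlap $q$ and the rank of $Z$ then never appear, the second estimate is dropped, and the first is reduced to the triangle inequality for $\|\cdot\|_0$. The dictionary enters only through Definition 2.1.

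### B. Origins of the ingredients

The change of basis is the classical passage to a systematic generator matrix in coding theory. The count $k-r+1$ has also been used for related purposes. In their analysis of a Reed–Solomon decoder, Roth and Vontobel [7, Lemma 3] form a linear combination of the error vectors with at most this many nonzero entries. Following [9], they also describe treating $r$ independent error positions as erasures and then decoding one vector at a time. The same count appears in the analysis of compressive MUSIC [11, Theorem 4.1].

Arguing column by column is suggested in [1, Remark 2.3], for the lower threshold $Spark(A)/2$. Mishali and Eldar [12] reduce MMV to SMV by random combinations of the columns, again under that lower threshold.

Our contribution is the observation that these two devices, used together, prove the full theorem. We have not found this proof in the literature.

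### C. A stable version

Since $Q$ depends only on $X$, the same $Q$ serves for every competitor. This gives an error bound with almost no further work.

*Corollary 4.1:* Let $X$ satisfy (2.1), and let $k$, $r$, $Q$ be as in the proof of Theorem 2.2. Put

$$\alpha=\min\{\|Az\|_2:\ \|z\|_2=1,\ \|z\|_0\le2k-r+1\}.$$

Then $\alpha>0$, and every $Y\in\mathbb{R}^{n\times L}$ with $\mathcal{R}(Y)\le k$ satisfies

$$\|X-Y\|_F\le\alpha^{-1}\,\|Q\|_2\,\|Q^{-1}\|_2\,\|AX-AY\|_F .$$

**Proof.** The minimum is taken over a compact set that contains no null vector of $A$, so $\alpha>0$. The count (2.2) does not use the equation $AY=B$. Hence $Z=X-Y$ satisfies $\alpha\|ZQ\|_F\le\|AZQ\|_F\le\|AZ\|_F\|Q\|_2$. Finally, $\|Z\|_F\le\|ZQ\|_F\|Q^{-1}\|_2$. □

The constant depends on $X$ through $Q$, so this bound is not uniform over all $X$ of a given rank and sparsity.

## V. Conclusion

The rank condition for uniqueness in noiseless MMV follows from the SMV argument after one change of basis. A solution of rank $r\geq1$ can be arranged to vanish, in each column, on at least $r-1$ of its nonzero rows. This is what raises the threshold from $Spark(A)/2$ to $[Spark(A)-1+r]/2$.

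## References

[1] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Processing*, vol. 54, no. 12, pp. 4634–4643, 2006. Statement numbers refer to the authors' manuscript.

[2] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Processing*, vol. 53, no. 7, pp. 2477–2488, 2005.

[3] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 37, no. 7, pp. 996–1000, 1989.

[4] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[5] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

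[6] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," arXiv:1405.6585.

[7] R. M. Roth and P. O. Vontobel, "Coding for combined block–symbol error correction," *IEEE Trans. Inform. Theory*, vol. 60, 2014, arXiv:1302.1931.

[8] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[9] C. Haslach and A. J. H. Vinck, "Efficient decoding of interleaved linear block codes," in *Proc. IEEE Int. Symp. Inform. Theory*, 2000. Cited as reported in [7].

[10] R. C. Singleton, "Maximum distance $q$-nary codes," *IEEE Trans. Inform. Theory*, vol. 10, no. 2, pp. 116–118, 1964.

[11] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[12] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Processing*, vol. 56, no. 10, pp. 4692–4702, 2008.
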